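# Length and cost of time-optimal decompositions in $SU(2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fastest decompositions of elements of $SU_2$ into exponentials of two controls with positive times. The axes form an angle $\alpha\in(0,\pi)$, and the ratio of the speeds is $\kappa\in(0,1]$. For all $\alpha,\kappa$ and every target, we find the number of factors up to an absolute additive constant and the minimal time up to an absolute multiple of $\kappa$. For a fixed acute $\alpha$, the maximal number of factors $N$ grows like $\kappa^{-1/3}$ as $\kappa\to0$. When $N$ is large, we also obtain a necessary and sufficient condition for optimality, valid for targets outside a set of measure $O(N^{-2})$. It requires comparing at most two decompositions.

## 0. Introduction.

A one-qubit gate is an element $g\in SU_2$. A device that switches between two Hamiltonians implements it as a product
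$$g=\exp(t_1C_1)\cdots\exp(t_nC_n),\qquad t_i>0. \tag{0.1}$$
Decoherence makes it desirable to do this quickly. We normalize the two controls to unit vectors $X,Y\in su_2$ at an angle $\alpha$. A factor $\exp(tX)$ costs $t$, and a factor $\exp(tY)$ costs $\kappa t$, where $0<\kappa\le1$. Let $T(g)$ be the infimum of the total cost.

Billig [4] proved that this infimum is attained on a word of one of two kinds. The first is an alternating word whose middle times depend on a single parameter. The second occurs for $\kappa>\cos\alpha$ and has three factors, the middle one generated by a positive combination of $X$ and $Y$. His theorems do not determine the length $n$ of the alternating word, nor which of the listed words are optimal.

Further results concern mainly $\kappa=1$. For that case, switchings in $SO_3$ were counted by Agrachev and Gamkrelidze [1] and by Boscain and Chitour [6]. Boscain and Mason [7] studied the quotient problem on the sphere, where at most $\lfloor\pi/\alpha\rfloor+1$ switchings occur for acute $\alpha$. For general $\kappa$, Aiello et al. [3] obtained additional necessary conditions on the times and the length. In the range $\kappa>\cos\alpha$ they derive length bounds at $\kappa=1$ and suggest, without proof, that these also cover smaller $\kappa$.

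Here we single out one periodic alternating pattern, which we call balanced. It is defined by one explicit equation and provides two numbers $r_*$ and $\phi_*$ depending on $\alpha$ and $\kappa$. Let $2\sigma(g)$ be the angle between $Y$ and $gYg^{-1}$. We prove that for all $\alpha$, $\kappa$ and $g$, and for every optimal decomposition of $g$,
$$T(g)=r_*\,\sigma(g)+O(\kappa),\qquad n=\frac{2\sigma(g)}{\phi_*}+O(1)$$
(Theorems 2.5 and 2.6). **Throughout the paper the constants in $O(\cdot)$ are absolute.** We do not compute them.

Consequently the maximal length of an optimal word is $N(\alpha,\kappa)=\pi/\phi_*+O(1)$. For $\kappa\ge\cos\alpha$ this is $\pi/\alpha+O(1)$, which confirms the suggestion of [3] about length up to an additive constant. For small $\kappa$ the behaviour is different. If $\alpha<\pi/2$ is fixed, then
$$N(\alpha,\kappa)\sim\frac{\pi}{\sin\alpha}\Big(\frac{\cos^2\alpha}{3\pi\kappa}\Big)^{1/3}\qquad(\kappa\to0), \tag{0.2}$$
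so no bound in terms of $\alpha$ alone exists.

We then turn to sufficient conditions. Suppose $\sin2\sigma(g)\ge M\phi_*$, where $M$ is an absolute constant. Theorem 3.3 specifies at most two words and shows that the optimal decompositions of $g$ are exactly the cheapest of them. It follows that the balanced pattern stays globally optimal up to length $N(\alpha,\kappa)-O(1)$.

We use the maximum principle as in [5], and we follow [6, 7] in projecting to a sphere. The main step is to treat the number of factors as a real variable. The derivative of the cost in this variable is proportional to the difference of the two areas into which the adjoint trajectory divides the sphere. Area-bisecting level curves are familiar from the work of Entov and Polterovich [8], but our proofs use no symplectic topology.

## 1. Zigzag words.

We identify $SU_2$ with the unit quaternions and $su_2$ with the Euclidean space of pure quaternions, and we write $g\cdot v=gvg^{-1}$. For a unit vector $C$, the element $\exp(tC)$ acts as the counterclockwise rotation by $2t$ about $C$. Put $c=\cos\alpha$, $\kappa_X=1$, $\kappa_Y=\kappa$.

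A *word* of length $n$ is a product (0.1) in which $C_i\ne C_{i+1}$ and each $C_i$ is a unit vector $aX+bY$ with $a,b\ge0$. The corresponding factor costs $(a+\kappa b)t_i$. By [4, Theorem 1.4], allowing these combinations of $X$ and $Y$ does not change the infimum $T(g)$. A word equal to $g$ is *optimal* if it costs $T(g)$. Every piece of an optimal word is optimal. Factors other than the first and the last are *middle* factors.

The *displacement* $\sigma(g)=\frac12\angle(Y,g\cdot Y)\in[0,\pi/2]$ satisfies
$$\sigma(gg')\le\sigma(g)+\sigma(g'),\qquad \sin\sigma(\exp(tq))=\sin\angle(q,Y)\,|\sin t|\quad(|q|=1). \tag{1.1}$$
If $\sigma(g)=\sigma(g')$, then $g=\exp(aY)g'\exp(bY)$ with $a,b\in[0,2\pi)$, and so
$$T(g)\le T(g')+4\pi\kappa. \tag{1.2}$$
The function $f_\rho(t)=\arcsin(\sin\rho\sin t)$ is concave on $[0,\pi]$. Hence for $\rho,t\in[0,\pi/2]$,
$$(1-\cos\rho)\,t\le\tfrac{2\rho}{\pi}\,t\le f_\rho(t)\le t\sin\rho. \tag{1.3}$$

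Let $C,C'\in\{X,Y\}$, and suppose that $v=C$ and $v'=g\cdot C'$ are not collinear. The conditions
$$(Q,v)=\kappa_C,\qquad (Q,v')=\kappa_{C'},\qquad\det(Q,v,v')>0$$
define a half-line along which $r=|Q|$ increases. We call $p=Q/r$ the *apex of level $r$* of the pair $(C,g\cdot C')$, allowing $r=\infty$ as a limit. Let $A,B,\Delta$ be the angles of the spherical triangle $vv'p$ at $v,v',p$.

**Lemma 1.1.** As $r$ varies, $\kappa_C\,dA+\kappa_{C'}\,dB+r\,d\Delta=0$.

**Proof.** Differentiate $\cos\Delta=-\cos A\cos B+(v,v')\sin A\sin B$. Then use the standard relation $(p,v)\sin\Delta=\sin A\cos B+(v,v')\cos A\sin B$ and its analogue for $(p,v')$. ∎

For the pair $(X,Y)$ the apex exists when $r>r_0$, where
$$r_0^2=\frac{1-2\kappa c+\kappa^2}{\sin^2\alpha}=1+\frac{(c-\kappa)^2}{\sin^2\alpha}.$$
From now on levels lie in $(r_0,\infty]$. Denote this apex by $q_+$, its mirror image in the $XY$-plane by $q_-$, and the angles at $X,Y,q_+$ by $\pi-t_X$, $\pi-t_Y$, $\phi$. With $z=\sin\alpha\sqrt{r^2-r_0^2}$ we have
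$$\cot t_X=\frac{c-\kappa}{z},\qquad\cot t_Y=-\frac{1-\kappa c}{z},\qquad\cot\phi=\frac{r^2c-\kappa}{rz}. \tag{1.4}$$
At $r=\infty$ these become $t_X=t_Y=\pi/2$ and $\phi=\alpha$. Set
$$\tau=t_X+\kappa t_Y,\qquad J=\tau-r\phi,\qquad\rho_C=\arccos(\kappa_C/r),\qquad\rho=\rho_Y.$$
Using the law of sines, define $\delta\in(0,\pi/2]$ by
$$\sin\delta=\sin\rho\sin\phi=\sin\alpha\sin t_X. \tag{1.5}$$
In particular $\delta\le\min(\phi,\alpha)$.

**Lemma 1.2.**

(a) $t_Y\ge\pi/2$ and $\tau\ge\kappa\pi$. The functions $\sin\rho_X\sin\phi$, $\sin\rho_Y\sin\phi$ and $\delta$ are non-decreasing in $r$.

(b) $\tau'=r\phi'$ and $J'=-\phi$.

(c) At a finite level, $\phi\le\pi/2$ if and only if $r^2c\ge\kappa$. This always holds if $\kappa\le c$. If $\kappa\ge c$, then $\phi\ge\alpha$.

(d) $J(r_0+)=\kappa\pi$ for $\kappa\le c$, and $J(r_0+)=\pi(1+\kappa-r_0)\le\kappa\pi$ for $\kappa>c$.

**Proof.** By (1.4), $\cot t_Y\le0$ and $\cot t_X+\cot t_Y\le0$, so $t_X+t_Y\ge\pi$. Also $\sin t_X$ and $\sin t_Y$ are non-decreasing, and the law of sines gives the rest of (a). Part (b) is Lemma 1.1.

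The first claims of (c) follow from (1.4) and $r>1$. For $\kappa\ge c$ both $t_X$ and $t_Y$ are non-increasing, hence so is $\phi$ by (b), and $\phi\ge\phi(\infty)=\alpha$.

Finally, $r_0^2c-\kappa=(c-\kappa)(1-\kappa c)/\sin^2\alpha$. As $r\to r_0$, the triple $(t_X,t_Y,\phi)$ therefore tends to $(0,\pi,0)$, $(\frac\pi2,\pi,\frac\pi2)$ or $(\pi,\pi,\pi)$ according as $\kappa<c$, $\kappa=c$ or $\kappa>c$. This gives (d). ∎

The function $J$ strictly decreases to $-\infty$. The **balanced level** $r_*$ is its zero, that is, the solution of
$$t_X+\kappa t_Y=r\phi,$$
and we put $\phi_*=\phi(r_*)$. If there is no zero, we put $r_*=r_0$ and $\phi_*=\pi$. We call the case $\phi_*\le\pi/2$ *narrow* and the case $\phi_*>\pi/2$ *wide*.

**Lemma 1.3.** In the narrow case, $\phi(r)\le\pi/2$ for $r\ge r_*$, and
$$\cos\rho(r_*)=\kappa/r_*\le\phi_*/\pi\le1/2. \tag{1.6}$$
In the wide case, $\kappa>c$ and $\alpha>\pi/3$.

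**Proof.** The narrow case follows from Lemma 1.2(c) and $r_*\phi_*=\tau(r_*)\ge\kappa\pi$. In the wide case, Lemma 1.2(c),(d) give $\kappa>c$, and $r_*^2c\le\kappa$. Since $J(r)\ge\pi(1+\kappa-r)$, we have $r_*\ge1+\kappa$. Thus $c\le\kappa/(1+\kappa)^2\le1/4$. ∎

For a level $r$, consider the simple closed curve
$$\gamma=\big\{q:\ |q|=1,\ \max\big((q,X),(q,Y)/\kappa\big)=1/r\big\}.$$
It consists of two circular arcs $\gamma_X,\gamma_Y$, where $(q,C)=\kappa_C/r$ on $\gamma_C$. Let a point move along $\gamma_C$ by $\dot q=-2C\times q$, that is, clockwise about $C$. For a fixed vector $v$,
$$\tfrac{d}{dt}(q,v)=2\det(q,C,v). \tag{1.7}$$
So the point runs along $\gamma_X$ from $q_-$ to $q_+$ in time $t_X$, and returns along $\gamma_Y$ in time $t_Y$. By the Gauss–Bonnet formula, $\gamma$ encloses the area $2\pi-2J/r$. Thus $J=0$ means that $\gamma$ bisects the sphere.

A *zigzag word of level $r$* is an alternating word in $X,Y$ whose middle times are $t_X(r),t_Y(r)$ and whose end times do not exceed the corresponding values. Its *starting point* is the point $p\in\gamma_{C_1}$ from which the end of $\gamma_{C_1}$ is reached in time $t_1$. As $g(t)$ runs through the word, $g(t)^{-1}\cdot p$ moves along $\gamma$ in the way just described.

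**Lemma 1.4.**

(a) $\exp(t_XX)\exp(t_YY)=-\exp(\phi q_-)$ and $\exp(t_YY)\exp(t_XX)=-\exp(\phi q_+)$. We call these products *periods*. A period has cost $\tau$ and displacement $\delta$.

(b) Put $V=(cY-X)/\sin\alpha$ and $P_r=\exp(\frac12t_YY)\exp(t_XX)\exp(\frac12t_YY)$. If $j\phi\le\pi/2$, then
$$P_r^{\,j}=(-1)^j\exp(\beta Y)\exp(uV)\exp(\beta Y),$$
where $u=f_\rho(j\phi)$ and $0\le\beta\le\pi/4$. For $j\phi<\pi/2$ we have $\tan2\beta=\cos\rho\tan j\phi$.

(c) Let a zigzag word of length $m+1$ have value $g$, starting point $p$, and end letters $C,C'$. Then the counterclockwise longitude of $g\cdot C'$ about $p$ exceeds that of $C$ by $m\phi$.

**Proof.** (a) The first product fixes $q_-$. Its real part is $\cos t_X\cos t_Y-c\sin t_X\sin t_Y=-\cos\phi$, and its component along $X\times Y$ is positive. This determines it. The second product is treated in the same way.

(b) By (a), $P_r=-\exp(\phi q)$, where $q=Y\cos\rho+V\sin\rho$ is the midpoint of $\gamma_Y$. Compare $\exp(j\phi q)$ with
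$$\exp(\beta Y)\exp(uV)\exp(\beta Y)=\cos u\,\exp(2\beta Y)+V\sin u.$$

(c) Let $g_i$ be the partial products and $v_i=g_i\cdot C_i$. The triple $(v_i,v_{i+1},p)$ is the image under $g_i$ of $(X,Y,q_+)$ or of $(Y,X,q_-)$. Both triangles are positively oriented and have angle $\phi$ at the last vertex. ∎

The next statement is a form of the known necessary conditions [4, 5, 6]. We include a proof because we need it for every optimal word, together with the restriction on the end times.

**Proposition 1.5.** Every $g$ has an optimal word. An optimal word is either a zigzag word or has at most five factors. The only generator other than $X,Y$ that can occur is the unit vector $W$ in the direction of $(1-\kappa c)X+(\kappa-c)Y$, and only when $\kappa>c$. The factor $\exp(tW)$ costs $r_0t$.

**Proof.** Words correspond to piecewise constant controls of the system $\dot g=gU$, where $U$ lies in the segment $[X,Y/\kappa]$, and cost corresponds to time. The system is controllable [4, Theorem 1.2], so time-optimal measurable controls exist by Filippov's theorem [2, Ch. 10].

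For any such control, the maximum principle [2, Ch. 12, 18] gives a unit vector $p$ and a constant $h\ge0$ such that $q(t)=g(t)^{-1}\cdot p$ satisfies
$$(q,U)=\max\big((q,X),(q,Y)/\kappa\big)=h$$
almost everywhere. Call $q$ a corner if $(q,X)=(q,Y)/\kappa=h$. There are at most two corners, and away from them the control is locally constant, equal to $X$ or $Y/\kappa$. At almost every moment spent at a corner we have $\dot q=0$, so $U$ is parallel to $q$.

If $h<1/r_0$, the corners are the points $q_\pm$ of level $1/h$. They lie outside the $XY$-plane, so no time is spent there, and we get a zigzag word. If $h>1/r_0$, there are no corners and we get a single factor.

If $h=1/r_0$, the only corner is $W$, and staying there requires $\kappa\ge c$. For $\kappa=c$ we have $W=X$. An excursion from $W$ back to $W$ contributes $\exp(\pi C)=-1$. Two such excursions could be deleted, so there is at most one, and the word has at most five factors.

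Thus all optimal controls are words. The last claim follows from $(r_0W,aX+bY)=a+\kappa b$. ∎

A first bound on the length comes from reversing a subword. Such symmetries are a standard tool and are also used in [3].

**Lemma 1.6.** An optimal zigzag word of length $n$ satisfies $(n-5)\phi<2\pi$.

**Proof.** Let $j=\lceil\pi/\phi\rceil\ge2$. It suffices to exclude $n\ge2j+4$. In that case choose $2j$ consecutive middle factors, and let $B_\varepsilon$ be their product with the first and last times multiplied by $\varepsilon\in[0,1]$. By Lemma 1.4(a),
$$B_1=(-1)^j\exp(j\phi q_\mp),\qquad B_0=(-1)^{j-1}\exp((j-1)\phi q_\pm).$$
Since $\sin j\phi\le0<\sin(j-1)\phi$, the component of $B_\varepsilon$ along $X\times Y$ vanishes for some $\varepsilon\in(0,1]$.

The anti-automorphism of the quaternions that fixes $X,Y$ and negates $X\times Y$ reverses words, and it fixes this $B_\varepsilon$. Reversing the piece $B_\varepsilon$ therefore gives another optimal word, of length at least six. If $\varepsilon<1$, it has middle times $(1-\varepsilon)t_C$ and $t_C$ for the same letter $C$. If $\varepsilon=1$, two factors merge into one whose time exceeds a middle time of the same letter. In neither case is it a zigzag word, contrary to Proposition 1.5. ∎

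## 2. Length and cost of optimal words.

Fix a non-collinear pair $(C,g\cdot C')$. At the levels where its apex exists, put
$$\nu=\Delta/\phi,\qquad E=\tfrac12\big(\nu\tau+\kappa_CA+\kappa_{C'}B\big).$$
In view of Lemma 1.4(c), $\nu$ interpolates the number of switchings. We shall see that $E$ interpolates the cost, up to a constant.

**Proposition 2.1.** On any interval of levels where $\nu\ge3$, the function $E$ strictly decreases for $r\le r_*$ and strictly increases for $r\ge r_*$.

**Proof.** Lemmas 1.1 and 1.2(b) give
$$2E'=\nu'\tau+\nu r\phi'-r\Delta'=J\nu'.$$
It remains to show that $\nu'<0$ at finite levels. Let $e=0$ if $C=C'$, and $e=1$ otherwise. By the law of cosines, the constant $(C,C')-(C,g\cdot C')$ equals
$$\Phi(r,\nu)=\sin\rho_C\sin\rho_{C'}(\cos e\phi-\cos\nu\phi)=2\sin\rho_C\sin\tfrac{(\nu-e)\phi}{2}\,\sin\rho_{C'}\sin\tfrac{(\nu+e)\phi}{2}.$$
We have $\partial_\nu\Phi>0$ because $0<\nu\phi<\pi$. So it suffices to prove $\partial_r\Phi>0$.

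Suppose $\phi'<0$. In the second expression, write each of the two factors as $(\sin\rho_C\sin\phi)\cdot\sin\lambda\phi/\sin\phi$, with $C$ or $C'$ as appropriate and $\lambda\ge1$. The first part is non-decreasing in $r$. The second has non-positive derivative in $\phi$, negative for $\lambda>1$, since $y\cot y$ decreases on $(0,\pi)$. Hence $\partial_r\Phi>0$.

Suppose $\phi'\ge0$. Both $\sin\rho_X$ and $\sin\rho_Y$ have positive derivatives. If $e=0$ or $\nu\phi\le\pi/2$, then $\cos e\phi-\cos\nu\phi$ increases with $\phi$, and we are done. Otherwise $\Phi=c-\kappa/r^2-\sin\rho_X\sin\rho_Y\cos\nu\phi$ with $\cos\nu\phi<0$, and again the derivative is positive. ∎

**Proposition 2.2.** $T(g)\le r_*\sigma(g)+O(\kappa)$ for all $g$.

**Proof.** Put $\sigma=\sigma(g)$. By (1.2) it suffices to treat one of $\pm\exp(\sigma V)$.

In the narrow case, evaluate all functions at $r_*$. Lemma 1.4(b) with $j=1$ gives $T(-\exp(\delta V))\le\tau$, since $\beta\le t_Y/2$. Write $\sigma=l\delta+u$ with $l$ an integer and $0\le u<\delta$. By concavity of $f_\alpha$, some factor $\exp(tX)$ with $t\le ut_X/\delta$ has displacement $u$. Using (1.2) once more, we get $T(g)\le\sigma\tau/\delta+8\pi\kappa$. By (1.3) and (1.6),
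$$\frac{\tau}{\delta}=\frac{r_*\phi_*}{\delta}\le\frac{r_*}{1-\kappa/r_*}\le r_*+2\kappa.$$

In the wide case $W$ lies between $X$ and $Y$. The angle $\rho_0=\angle(W,Y)$ satisfies $\cos\rho_0=\kappa/r_0$ and $\rho_0\ge\alpha/2>\pi/6$. So there is $t\le\pi/2$ with $\sigma(\exp(tW))=\sigma/3$. By (1.3), this factor costs $r_0t\le r_*\sigma/3+\kappa\pi/2$. Apply (1.2) to $\exp(\sigma V/3)$ and take the cube. ∎

**Lemma 2.3.** In the narrow case, for every level $r$ and every finite $s\ge r_*$,
$$\tau(r)\ge(s-\kappa)\,\delta(r)+J(s).$$

**Proof.** By continuity we may assume $r<\infty$. For $s\ge\kappa$ and $0\le u\le\pi/2$, put
$$G(u,s)=\int_0^u\sqrt{\max(0,\ s^2-\kappa^2\sec^2y)}\;dy.$$
Then $\partial_sG=\vartheta$, where $\vartheta=\arcsin\min(1,\sin u/\sin\rho(s))$. In particular $G(\pi/2,s)=\frac\pi2(s-\kappa)$. Since $G$ is concave in $u$,
$$(s-\kappa)u\le G(u,s)\le su.$$

Take $u=\delta(r)$ and $F(s)=G(u,s)+J(s)$, so that $F'=\vartheta-\phi$. For $s\ge r$ we have $u\le\delta(s)$, hence $\vartheta\le\phi(s)$. For $r_*\le s\le r$ we have $u\ge\delta(s)$ and $\phi(s)\le\pi/2$, hence $\vartheta\ge\phi(s)$. Therefore, for every $s\ge r_*$,
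$$(s-\kappa)u+J(s)\le F(s)\le F(r)\le r\phi(r)+J(r)=\tau(r).\qquad∎$$

When $\kappa<c$, the levels $s$ can be parametrized by $x=t_X(s)\in(0,\pi/2]$. By (1.4), $(s^2-1)\sin^2\alpha=(c-\kappa)^2\sec^2x$. Together with (1.5) this gives
$$\sin\phi\;ds=\omega(x)\,dx,\qquad\omega(x)=\frac{(c-\kappa)^2\tan^2x}{\sqrt{(c-\kappa)^2\sin^2x+(1-\kappa c)^2\cos^2x}}. \tag{2.1}$$
The function $\omega$ is increasing, because $c-\kappa<1-\kappa c$. With $x_*=t_X(r_*)$, Lemma 1.2 gives
$$\kappa\pi=\int_{r_0}^{r_*}\phi\,ds=\int_0^{x_*}\frac{\phi}{\sin\phi}\,\omega(x)\,dx. \tag{2.2}$$

**Lemma 2.4.** If a factor of an optimal word has displacement $u$, then its cost is at least $r_*u-O(\kappa)$, and $u=O(\phi_*)$.

**Proof.** For a $Y$-factor, $u=0$. Consider a factor $\exp(tX)$ or $\exp(tW)$.

Let $\kappa\ge c$. Then $u\le\alpha\le\phi_*$. Lemma 1.2 also gives $r_*-r_0\le\kappa\pi/\alpha$, so $r_*u\le r_0u+\kappa\pi$. For $W$ it remains to note that $u\le t$. For $X$ we have $u\le\min(t,\pi/2)\sin\alpha$ and $r_0\sin\alpha\le1+\kappa$, whence $r_0u\le t+\kappa\pi/2$.

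Let $\kappa<c$, so that the case is narrow and the factor is $\exp(tX)$. We may assume $t\le\pi/2$, since otherwise its piece $\exp(\frac\pi2X)$ has smaller cost and no smaller displacement. Then $t=t_X(r)$ and $u=\delta(r)$ for some level $r$. Lemma 2.3 yields
$$t+\kappa\pi\ge(s-\kappa)u+J(s)\qquad(s\ge r_*). \tag{2.3}$$
Taking $s=r_*$ proves the first claim.

Next define $s_1$ by $J(s_1)=-\kappa\pi$, and let $x_1=t_X(s_1)$. Since $1\le\phi/\sin\phi\le\pi/2$, formulas (2.1) and (2.2) give
$$(x_1-x_*)\,\omega(x_*)\le\kappa\pi\le\tfrac\pi2\,x_*\,\omega(x_*).$$
So $x_1\le3x_*$. By (1.5), on $[r_*,s_1]$ we then have $\sin\phi\le3\sin\phi_*$, and thus $\phi\le5\phi_*$. Hence $s_1-r_*\ge\kappa\pi/(5\phi_*)$. Now (2.3) at $s_1$ and Proposition 2.2 give
$$r_*u+\frac{\kappa\pi u}{5\phi_*}-O(\kappa)\le t\le r_*u+O(\kappa),$$
and $u=O(\phi_*)$ follows. ∎

We can now determine the cost and the length.

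**Theorem 2.5.** For all $0<\alpha<\pi$, $0<\kappa\le1$ and $g\in SU_2$,
$$T(g)=r_*\sigma(g)+O(\kappa).$$

**Proof.** Only the lower bound remains. Take an optimal word for $g$, of length $n$. If $n\le10$, apply Lemma 2.4 to each factor and use (1.1).

If $n\ge11$, the word is a zigzag word, and $\phi<\pi/3$ by Lemma 1.6. In the wide case $\phi\ge\alpha>\pi/3$, so the case is narrow. All but at most three factors can be grouped into periods. By Lemma 2.3, each period costs at least $r_*-\kappa$ times its displacement. Lemma 2.4 applies to the other factors, and we obtain $T(g)\ge(r_*-\kappa)\sigma(g)-O(\kappa)$. ∎

**Theorem 2.6.** For all $0<\alpha<\pi$, $0<\kappa\le1$ and $g\in SU_2$, every optimal word for $g$ has length
$$n=\frac{2\sigma(g)}{\phi_*}+O(1).$$
If $n\ge40$, it is a zigzag word, and its level $r$ satisfies $\delta(r)=\phi_*\,(1+O(1/n))$.

**Proof.** For $n<40$, Lemma 2.4 gives $\sigma(g)=O(\phi_*)$, which suffices. Let $n\ge40$. As above, we have a zigzag word and the case is narrow. Put $k=\lfloor(n-5)/2\rfloor$ and $j=\lfloor k/4\rfloor\ge4$. By Lemma 1.6, $j\phi(r)<\pi/4$.

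The middle factors contain the block $(\exp(t_YY)\exp(t_XX))^k\exp(t_YY)$. So Lemma 2.3 and Proposition 2.2 give
$$(r_*-\kappa)\,k\delta(r)\le k\tau(r)\le(r_*-\kappa)\sigma(g)+O(\kappa).$$
By (1.6) this implies
$$k\delta(r)\le\sigma(g)+O(\phi_*). \tag{2.4}$$

Consider the optimal piece
$$g'=\exp(\tfrac12t_Y(r)Y)\,P_r^{\,j}\,\exp(\tfrac12t_Y(r)Y),$$
and let $u=\sigma(g')\in(0,\pi/4)$. The apex of $(Y,g'\cdot Y)$ exists at the levels where $\rho>u$, and its angles satisfy
$$u=f_\rho(\Delta/2),\qquad\cot A=\cot B=\cos\rho\,\tan(\Delta/2). \tag{2.5}$$
It exists at $r$, where $\nu(r)=2j$. It also exists at $r_*$, where $\rho\ge\pi/3$, and hence at all levels in between.

We claim that $|\nu(r_*)-2j|<4$. Otherwise, move from $r$ towards $r_*$ up to the first level $s$ with $\nu(s)=2j'$, where $j'=j\pm2$. Along the way $\nu\ge4$, so $E(s)<E(r)$ by Proposition 2.1.

Apply Lemma 1.4(b) to $P_r^{\,j}$ and $P_s^{\,j'}$. By (2.5) both have the same parameter $u$, and they have the same sign. If $\beta,\beta'$ are their remaining parameters, then
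$$g'=\exp(tY)\,P_s^{\,j'}\exp(tY),\qquad t=\tfrac12t_Y(r)+\beta-\beta'\ge0.$$
By (2.5), $2\beta=\pi/2-A(r)$ and $2\beta'=\pi/2-A(s)$. Passing to the new word therefore changes the cost by
$$\big(j'\tau(s)-2\kappa\beta'\big)-\big(j\tau(r)-2\kappa\beta\big)=E(s)-E(r)<0.$$
This contradiction proves the claim.

By (1.3), (1.6) and (2.5), $\Delta(r_*)/2=u+O(\phi_*)$. So the claim gives $4u=k\phi_*+O(\phi_*)$. Our word consists of four blocks of $j$ periods and at most twelve other factors. Lemma 2.4, (1.1) and (2.4) now yield
$$\sigma(g)-O(\phi_*)\le4u\le k\delta(r)\le\sigma(g)+O(\phi_*).$$
Thus $\sigma(g)$, $k\delta(r)$ and $k\phi_*$ agree up to $O(\phi_*)$, which proves both statements. ∎

**Corollary 2.7.** The maximal length of an optimal word and the maximal optimal cost are
$$N(\alpha,\kappa)=\frac{\pi}{\phi_*}+O(1),\qquad\max_gT(g)=\frac{\pi r_*}{2}+O(\kappa).$$
If $\kappa\ge\cos\alpha$, then $N(\alpha,\kappa)=\pi/\alpha+O(1)$. For fixed $\alpha<\pi/2$, formula (0.2) holds.

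**Proof.** The largest value of $\sigma$ is $\pi/2$, which gives the first two formulas. (The maximum of $T$ is understood as a supremum.)

Let $\kappa\ge c$. In the wide case both $\pi/\phi_*$ and $\pi/\alpha$ are bounded. In the narrow case, (1.3) and (1.6) give $(1-\phi_*/\pi)\phi_*\le\delta(r_*)\le\alpha\le\phi_*$, so $0\le\pi/\alpha-\pi/\phi_*\le2$.

Now fix $\alpha<\pi/2$ and let $\kappa\to0$. Then $\rho\to\pi/2$ uniformly. Since $\omega(x)\ge(c-\kappa)^2\tan^2x$, formula (2.2) forces $x_*\to0$. It then gives $\kappa\pi\sim c^2x_*^3/3$, while $\phi_*\sim x_*\sin\alpha$ by (1.5). ∎

**Remark 2.8.** An optimal word for a rotation is optimal for one of its two lifts $\pm g$, and $\sigma(g)=\sigma(-g)$. Hence Theorems 2.5, 2.6 and Corollary 2.7 also hold in $SO_3$. At $\kappa=1$ the leading term $\pi/\alpha$ agrees with [7]. The count stated in [6], which is derived from the projective plane, has half this leading term.

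## 3. A criterion for optimality.

Call a zigzag word *principal* if its length $n$ satisfies $n\ge4$ and $(n-1)\phi<\pi$. Its level is determined by its middle $Y$-time. Call a principal decomposition of $g$ *nearest* if no other principal decomposition of $g$ has its level in the closed interval between this level and $r_*$. An element has at most two nearest decompositions, one on each side of $r_*$.

In the next two lemmas we fix $g$, write $\sigma=\sigma(g)$ and $\eta=\sin2\sigma$, and assume
$$\eta\ge M\phi_*. \tag{3.1}$$
Here $M$ is a sufficiently large absolute constant, and the constants in $O(\cdot)$ do not depend on it. Note that $\sin\sigma$ and $\pi/2-\sigma$ are both at least $\eta/2$. Put
$$I=\{s:\ \delta(s)\le2\phi_*,\ \ \rho(s)\ge\sigma+\eta/20\}.$$
This is an interval, since $\delta$ and $\rho$ are monotone. It contains $r_*$, because $\rho(r_*)\ge\pi/2-\phi_*/2$ by (1.3) and (1.6). We shall also use the inequality
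$$\sqrt{\sin^2\rho-\sin^2u}\ge\sin(\rho-u)\qquad(0\le u\le\rho\le\pi/2). \tag{3.2}$$

**Lemma 3.1.** Every optimal word for $g$ is principal, and its level lies in $I$.

**Proof.** By Theorem 2.6, the word is a zigzag word of length $n\ge M-O(1)$, and $\delta\le2\phi_*$ at its level. Let $k=\lfloor(n-5)/2\rfloor$ and $l=\min(k,\lfloor\pi/(2\phi)\rfloor)$. Since $k\phi<\pi$, we have $l\ge\lfloor k/2\rfloor$.

A piece consisting of $l$ periods has displacement $u=f_\rho(l\phi)$. Theorem 2.6, applied to this piece and to the whole word, gives
$$u=l\phi_*+O(\phi_*),\qquad l\delta=u+O(\phi_*),\qquad\sigma=k\phi_*+O(\phi_*).$$
So $u$ is within $O(\phi_*)$ of $[\sigma/2,\sigma]$, and therefore $\sin2u\ge\eta/3$.

We estimate $l\phi\sin\rho$ in two ways. Since $\phi<\pi/k$,
$$l\phi\sin\rho=l\sin\delta\cdot\frac{\phi}{\sin\phi}\le l\delta\,(1+O(k^{-2}))=u+O(\phi_*).$$
On the other hand,
$$l\phi\sin\rho=\int_0^u\frac{dy}{\sqrt{1-\tan^2y\,\cot^2\rho}}\ge u+\tfrac12\cot^2\rho\,(\tan u-u)\ge u+\tfrac1{12}\sin2u\,\tan^2u\,\cot^2\rho.$$
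The last step uses $\tan u-u\ge\frac13\sin^2u\tan u$, which follows by differentiation. Hence $\tan^2u\cot^2\rho=O(1/M)$. For large $M$ we get $\tan u\cot\rho\le1/2$, and so
$$\sin(\rho-u)\ge\tfrac12\sin\rho\cos u\ge\tfrac14\sin2u\ge\eta/12.$$

By (3.2), $\sin\rho\cos l\phi\ge\eta/12$, whereas $\phi\sin\rho\le\frac\pi2\sin\delta\le\pi\phi_*$. Thus $\cos l\phi>3\phi$, which gives $(l+3)\phi<\pi/2$. It follows that $l=k$ and $(n-1)\phi\le(2k+5)\phi<\pi$. Finally $u=\sigma+O(\phi_*)$, so $\rho\ge\sigma+\eta/20$. ∎

**Lemma 3.2.** For each level $s\in I$ there is exactly one point $p=p(s)$ of $\gamma\cap g\cdot\gamma$ with $\det(p,Y,g\cdot Y)\ge0$, and it depends continuously on $s$. A point of $\gamma_C\cap g\cdot\gamma_{C'}$ equals $p(s)$ if and only if it is the apex of $(C,g\cdot C')$, and in that case $\nu>3$.

**Proof.** Put $Y'=g\cdot Y$ and $\varepsilon=\phi_*/\sin\rho\le2/M$. On $I$ we have $\sin\phi\le2\varepsilon$. As $\phi$ is continuous and small at $r_*$, this gives $\phi=O(\varepsilon)$. Also
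$$t_X\sin\alpha\le\pi\phi_*. \tag{3.3}$$
For $t_X\le\pi/2$ this follows from (1.5) and $\delta\le2\phi_*$. Otherwise $\kappa>c$, and then $\alpha\le\phi_*$.

We first show that $\gamma$ is close to a circle about $Y$. For $q\in\gamma_X$, let $R$ be the rotation about $X$ taking $q_+$ to $q$. Then $\angle(q,RY)=\rho$, and the angle at $q$ between $X$ and $RY$ is $\phi$. By (3.3), $RY$ is within $2\pi\phi_*$ of $Y$. Consequently, for either letter $C$ and all $q\in\gamma_C$,
$$\angle(q,Y)=\rho+O(\phi_*),\quad\text{and the angle at $q$ between $C$ and $Y$ is }O(\varepsilon). \tag{3.4}$$
So the longitude about $Y$ strictly decreases along $\gamma$. Being simple, $\gamma$ winds around $Y$ exactly once. The same holds for $g\cdot\gamma$ and $Y'$.

Now let $p\in\gamma_C\cap g\cdot\gamma_{C'}$, and let $\Theta\in[0,\pi]$ be the angle at $p$ between $Y$ and $Y'$. Move these two points along their meridians from $p$ to distance exactly $\rho$. By (3.4) this shows that $\sin\rho\sin(\Theta/2)=\sin u$ for some $u=\sigma+O(\phi_*)$. By (3.2) and the definition of $I$, both $\sin\rho\sin(\Theta/2)$ and $\sin\rho\cos(\Theta/2)$ are at least $\eta/40$. Hence
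$$\min(\Theta,\pi-\Theta)\ge M\varepsilon/20.$$
By (3.4), for large $M$ the determinants $\det(p,Y,Y')$ and $\det(p,C,g\cdot C')$ are non-zero and have the same sign. They are positive exactly when $p$ is the apex of $(C,g\cdot C')$, and then $\Delta=\Theta+O(\varepsilon)>3\phi$.

The part of $\gamma$ where $\det(q,Y,Y')\ge0$ is a single arc. Its intersections with $g\cdot\gamma$ are the zeros of
$$\max\big((q,g\cdot X),(q,g\cdot Y)/\kappa\big)-1/s.$$
By (1.7), this function passes from negative to positive values at each zero on the arc. So there is at most one zero.

Up to $O(\phi_*)$, the distances from $Y'$ to the two ends of the arc are
$$\min(\rho+2\sigma,\ 2\pi-\rho-2\sigma)\ge\rho+\eta\qquad\text{and}\qquad|\rho-2\sigma|\le\rho-\eta/10.$$
The ends are therefore separated by $g\cdot\gamma$, and a zero exists. Continuity of $p(s)$ follows from uniqueness and compactness of the sphere. ∎

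**Theorem 3.3.** There is an absolute constant $M$ with the following property. Let $0<\alpha<\pi$, $0<\kappa\le1$, and suppose $\sin2\sigma(g)\ge M\phi_*$. A decomposition of $g$ is optimal if and only if it is nearest and costs no more than the other nearest decomposition, when there is one. In particular, $g$ has at most two optimal decompositions. If $g$ has a principal decomposition of level $r_*$, then that is its only optimal decomposition.

**Proof.** For $s\in I$, choose $C,C'$ such that $p=p(s)$ lies in $\gamma_C\cap g\cdot\gamma_{C'}$. Let $a$ be the signed time of travel along $\gamma_C$ from $p$ to the midpoint of that arc. Let $b$ be the signed time along $\gamma_{C'}$ from its midpoint to $g^{-1}\cdot p$. Put
$$\widehat E(s)=\tfrac12\nu\tau+\kappa_Ca+\kappa_{C'}b.$$

This does not depend on the choice of letters. Indeed, suppose $p$ is the end of $\gamma_C$ and the beginning of $\gamma_D$. Replacing $C$ by $D$ lowers $\Delta$ by $\phi$, and so lowers $\frac12\nu\tau$ by $\tau/2$. It also replaces $-\kappa_Ct_C/2$ by $\kappa_Dt_D/2$, a gain of $\tau/2$. The choice of $C'$ is handled in the same way.

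Each of the four pairs $(C,C')$ can be used on a closed subset of $I$, so $\widehat E$ is continuous. By Lemma 3.2, the finite levels in such a subset are cut out of $I$ by two linear inequalities on the half-line defining the apex. They therefore form an interval.

On this interval $2a-A$ is constant. To see this, note that the directions from $C$ to $g\cdot C'$ and to the midpoint of $\gamma_C$ do not depend on the level. The direction from $C$ to $p$ is obtained from them by counterclockwise turns through $A$ and $2a$ respectively. Likewise $2b-B$ is constant, both turns at $g\cdot C'$ being clockwise. So $\widehat E-E$ is constant on each of the four intervals. By Proposition 2.1, $\widehat E$ strictly decreases on $I$ up to $r_*$ and strictly increases afterwards.

Now take a principal decomposition of $g$ of length $m+1$ and level $s\in I$, with end letters $C,C'$. By Lemma 1.4(c), its starting point is the apex of $(C,g\cdot C')$, and $\nu=m$. By Lemma 3.2 this point is $p(s)$. The end times are $a+t_C/2$ and $b+t_{C'}/2$, so the word costs exactly $\widehat E(s)$. The level, the starting point and the cost determine the word. Hence each level in $I$ carries at most one principal decomposition of $g$.

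By Lemma 3.1, an optimal word is one of these decompositions. Any other principal decomposition with level between its level and $r_*$ would be strictly cheaper. So every optimal word is nearest. Since an optimal word exists, the criterion follows. The last assertion holds because $\widehat E$ has a strict minimum at $r_*$. ∎

**Corollary 3.4.** There is an absolute constant $M_1$ such that every zigzag word of level $r_*$ and length at most $\pi/\phi_*-M_1$ is optimal.

**Proof.** We may assume $\pi/\phi_*>M_1$. Extend the word to a zigzag word of length $n=\lfloor\pi/\phi_*-M_1/2\rfloor$, which is principal. By Lemma 1.4, (1.3), (1.6) and (3.3), its displacement satisfies $2\sigma=n\phi_*+O(\phi_*)$. Both $n\phi_*$ and $\pi-n\phi_*$ are at least $(M_1/2-1)\phi_*$, so (3.1) holds for large $M_1$. The extended word is optimal by Theorem 3.3, and so is every piece of it. ∎

**Remark 3.5.** Under the normalized Haar measure, $\cos2\sigma$ is uniform on $[-1,1]$. So the elements violating (3.1) have measure at most $M^2\phi_*^2=O(N(\alpha,\kappa)^{-2})$. We do not obtain an exact criterion for them, and when $\phi_*>1/M$ they fill the whole group. Theorems 2.5 and 2.6 apply to them as well, and leave only a bounded number of lengths to examine.

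We finish with the case of nearly parallel axes.

**Example 3.6.** Fix $\kappa<1$ and let $\alpha\to0$. Then $\rho\to\pi/2$, $\phi\sim\alpha\sin x$ and $\omega(x)\sim(1-\kappa)\tan^2x$, uniformly in $x$. By (2.2), $x_*$ tends to the root $\xi\in(0,\pi/2)$ of
$$\tan\xi-\xi=\frac{\kappa\pi}{1-\kappa}.$$
The middle times of the balanced pattern tend to $\xi$ and $\pi-\xi$, and Corollary 2.7 becomes
$$N(\alpha,\kappa)\sim\frac{\pi}{\alpha\sin\xi},\qquad\sup_gT(g)\sim\frac{\pi(1-\kappa)}{2\alpha\cos\xi}.$$
Thus every fixed $\kappa<1$ multiplies the leading term $\pi/\alpha$ of the equal-speed problem by $1/\sin\xi>1$. Theorem 3.3 identifies the optimal decompositions of all elements outside a set of measure $O(\alpha^2)$.
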